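# Statistical–computational gaps for reconstruction over multiple deletion channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known exact algorithms for maximum a posteriori (MAP) and maximum likelihood (ML) estimation from $t$ deletion traces take time exponential in $t$ or in the blocklength $n$. We ask whether efficient algorithms can match these estimators when the traces are actual outputs of the channel. For every fixed rational deletion probability in $(0,1)$ we prove three results.

1. Assuming that random linear codes are hard to decode, there are explicit non-uniform priors with independent symbols for which symbolwise MAP recovers the whole input from $n^{0.65}$ traces, while no polynomial-time algorithm does so from $n^{0.69}$ traces. With $n^{0.7}$ traces, polynomial time suffices.
2. Unconditionally, for every function $f$ given by Boolean formulas, there is a prior with independent symbols under which $t\in[n^{0.65},n^{0.69}]$ traces are equivalent to the value of $f$ on designated input bits. The equivalence holds up to a small error and is efficient in both directions.
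3. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm can, for every input, use $n^{2/3}$ of its traces to find a sequence as likely as the input itself. No prior is involved here.

The hard inputs are nearly alternating. We make no claim about uniformly random inputs.

**Index Terms:** Deletion channels, trace reconstruction, symbolwise MAP, maximum likelihood, average-case hardness.

## I. Introduction

Work on trace reconstruction [2] has concentrated on how many traces are needed to recover a sequence. In an application the number of traces is often fixed in advance, and the task is to make the best use of them. Srinivasavaradhan, Du, Diggavi and Fragouli [1] studied this task. They computed symbolwise posteriors in time $O(n^2)$ for one trace and arbitrary independent priors, and in time $O(2^tn^{t+2})$ for $t$ traces and uniform priors. They also gave heuristics whose cost is linear in $t$, one of them based on a continuous relaxation of the likelihood.

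Their work raises a basic question: can an efficient algorithm extract from $t$ traces what the optimal estimator extracts? We show, under standard complexity assumptions, that in general it cannot.

**Problem formulation.** Fix a rational $\delta\in(0,1)$. An input $X\in\{0,1\}^n$ of known length enters $t$ independent deletion channels with deletion probability $\delta$, and we observe the traces $Y^1,\dots,Y^t$. We consider the two multi-trace estimators of [1].

1. **Symbolwise MAP.** The symbols $X_i\sim\mathrm{Ber}(p_i)$ are independent and $p$ is known. The estimator selects the more probable value of each $X_i$ given the traces. When it succeeds, does some polynomial-time algorithm succeed too?
2. **Sequencewise ML.** The input is arbitrary. Can a polynomial-time algorithm find a sequence that explains the traces at least as well as the input does?

Two features of these questions matter.

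- The traces are random channel outputs. For an arbitrary list of words, deciding whether some input has positive likelihood is the NP-complete shortest common supersequence problem [7]. That says nothing about the lists that the channel is likely to produce.
- The input symbols are independent. With a codebook, one could build a hard decoding problem into the prior. Here any parity checks have to be computed by the channel itself.

Our first result uses the standard assumption that a random linear code of rate $1/2$ is hard to decode over a binary symmetric channel. This is learning parity with noise with linearly many samples [13].

**Assumption 1.** Let $H\in\mathbb F_2^{(\kappa/2)\times\kappa}$ be uniform and let $s\in\mathbb F_2^\kappa$ have i.i.d. $\mathrm{Ber}(1/16)$ entries. Every randomized polynomial-time algorithm recovers $s$ from $(H,Hs)$ with probability $o(1)$. The *subexponential version* asserts the same for time $2^{\kappa^c}$, for some $c>0$.

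**Contributions.** In Section IV we prove that the number of traces needed by efficient algorithms can exceed the number needed by symbolwise MAP by a power of $n$.

**Theorem 1.** *For every even $\kappa$ one can compute in time $\mathrm{poly}(\kappa)$ a prior $p\in\{0,\frac1{16},\frac12,1\}^n$ such that the following hold as $\kappa\to\infty$.*

*(a) If $t\ge n^{0.65}$, the symbolwise MAP estimate equals $X$ with probability $1-o(1)$.*

*(b) Under Assumption 1, if $t\le n^{0.69}$, every randomized polynomial-time algorithm outputs $X$ with probability $o(1)$.*

*(c) If $t\ge n^{0.7}$, a polynomial-time algorithm outputs $X$ with probability $1-o(1)$.*

Under the subexponential version of Assumption 1, time $\mathrm{poly}(n)\exp(t^{c})$ is also insufficient for some $c>0$, and a gap occurs with polylogarithmically many traces (Corollary 1).

In the same section we show that the channel can be made to reveal any function given by formulas, and essentially nothing else about its argument.

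**Theorem 2.** *Let the output bits of $f:\{0,1\}^k\to\{0,1\}^m$ be given by Boolean formulas, and let $\varepsilon>0$. In time polynomial in $k$, the size of the formulas and $1/\varepsilon$, one can compute a prior $p\in\{0,\frac12,1\}^n$ and $k$ coordinates with $p_i=\frac12$ having the following property. Let $U$ be the restriction of $X$ to these coordinates, and let $n^{0.65}\le t\le n^{0.69}$. There are randomized polynomial-time algorithms $\mathrm{Dec}$ and $\mathrm{Sim}$ such that for every $u$, conditionally on $U=u$:*

- *$\mathrm{Dec}(Y^1,\dots,Y^t)=f(u)$ with probability at least $1-\varepsilon$;*
- *the laws of $\mathrm{Sim}(f(u))$ and $(Y^1,\dots,Y^t)$ are within $\varepsilon$ in total variation.*

Thus, if an injective one-way function has efficiently constructible formulas, a single input symbol can be determined by the traces and yet be unpredictable in polynomial time (Corollary 2).

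In Section V we remove the prior.

**Theorem 3.** *Suppose that a randomized polynomial-time algorithm, given $n$ and $t=\lceil n^{2/3}\rceil$ independent traces of any $x\in\{0,1\}^n$, outputs with probability at least $1/10$ a sequence $\hat x\in\{0,1\}^n$ with*
$$\prod_{j=1}^t\Pr(Y^j\mid \hat x)\ \ge\ e^{-n^{0.02}}\prod_{j=1}^t\Pr(Y^j\mid x).$$
*Then $\mathrm{NP}=\mathrm{RP}$.*

**Tools and techniques.** We insert a few marks into a long alternating sequence, in well-separated clusters. For a range of $t$, the traces reveal the histogram of distances within clusters, summed over all clusters, and essentially nothing else. This sum is the computation that the channel performs.

The main step (Theorem 4) shows that the traces can be simulated by drawing a fresh input for each trace from a distribution with the correct *expected* histogram. Finding such a distribution requires only a fractional solution of a system whose integral solutions are hard to find.

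Holden and Lyons [8] and Chase [9] used a single defect in an alternating sequence for sample lower bounds, and we use Chase's formula for subsequence counts. We handle polynomially many marks by a Fourier integral and a martingale inequality. Correlations summed over unknown shifts also appear, as a tool for upper bounds, in [3].

**Biological motivation.** A prior with mostly known symbols models sequencing against a reference with a few uncertain sites, and alternating stretches are analogous to dinucleotide repeats. Our instances are far longer than real repeats. They limit the guarantees available to a general-purpose decoder, and do not predict its performance on typical data.

**More related work.** Quasipolynomially many traces suffice for every input [3]. The preprints [4] give quasipolynomial running time and an $n^{\Omega(\log\log n)}$ sample lower bound. ML is sample-optimal for worst-case reconstruction up to a factor $O(n)$ [5]. These results do not address inputs for which fewer traces suffice. The multi-trace trellis of [6] accommodates priors and codes but is exponential in $t$.

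Lower bounds are known for mean-based [10], [11], $k$-mer-based [5] and local statistical query [12] algorithms. We know of no earlier result that separates the optimal estimator from all polynomial-time algorithms on random traces with independent input symbols. Conditional separations of this kind are known for other learning problems [14], [15].

**Paper organization.** Section II introduces the marked sequences and the statistics that we use. Section III determines what their traces reveal. Sections IV and V treat symbolwise MAP and sequencewise ML, and Section VI concludes. Three lemmas are proved in the Appendix.

## II. Notation and Tools

**Basic notation.** Put $\rho=1-\delta$ and $[i:j]=\{i,\dots,j\}$. As in [1], $\binom xy$ counts the occurrences of $y$ as a subsequence of $x$. The law of a trace of $x$ is
$$P_x(y)=\binom xy\delta^{|x|-|y|}\rho^{|y|}.$$
We ignore the exponentially small error incurred in sampling rational probabilities with fair coins.

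Let $d_H^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$ and $\mathrm{Aff}(P,P')=\sum_y\sqrt{P(y)P'(y)}=1-d_H^2/2$. We use the standard inequalities
$$d_{TV}(P^{\otimes t},P'^{\otimes t})\le\sqrt t\,d_H(P,P'),\tag{1}$$
$$(\mathbb E_PA-\mathbb E_{P'}A)^2\le2d_H^2(P,P')\,(\mathbb E_PA^2+\mathbb E_{P'}A^2).\tag{2}$$
The second is Cauchy–Schwarz. It remains valid when the statistic $A$ uses additional independent randomness.

**Scales.** Let $K$ be a sufficiently large integer, and set
$$Q=K^{C_0},\qquad N=2Q^{18}.$$
Constants $c,C>0$ and those in $O(\cdot)$ may depend on $\delta$. We write $A\lesssim B$ if $A\le CK^{C'}B$ for an absolute constant $C'$ that does not depend on $C_0$. We fix the integer $C_0$ so large that each such factor is at most $Q^{0.001}$ for large $K$.

Our blocklengths satisfy $2N-K\le n\le2N$. Hence $n^{0.65}$, $n^{2/3}$, $n^{0.69}$ and $n^{0.7}$ are of order $Q^{11.7}$, $Q^{12}$, $Q^{12.42}$ and $Q^{12.6}$, respectively.

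**Marks and profiles.** View $(10)^N$ as $N$ cells. To *mark* a cell is to replace it by a fixed word, which is $11$ in Section IV and $1$ in Section V. We only mark the cells
$$a(i,\ell,j)=N/2+iQ^7+\ell Q^5+jQ^2,\qquad i,\ell,j\in[0:K],$$
which we call *sites*. Here $i$ is the *cluster* and $\ell$ is the *level*. Sites with the same cluster and level form a *stack*. A *configuration* $T$ is a set of at most $K$ sites, and $x^T$ is the sequence obtained by marking them.

**Definition 1.** The *profile* of $T$ is $V(T)=(V_0,\dots,V_K)$. Here $V_0=|T|$, and for $e\ge1$, $V_e$ is the number of pairs in $T$ that lie in a common cluster and whose levels differ by $e$.

**Defects.** For $x\in\{0,1\}^n$ let $\tilde x=(10)^n\,x\,(10)^\infty$. From a trace of $x$ one can generate any required number of symbols of a trace $\tilde Y$ of $\tilde x$.

Put $g_a=\tilde x_a+\tilde x_{a+1}-1$. Call $a$ a positive or negative *defect* if $g_a=1$ or $g_a=-1$. The defects lie in $[2n:3n]$, and their positions determine $x$. Define
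$$\mathsf C=\sum_ag_a,\qquad \mathsf E=\sum_{a,b}g_ag_b\delta^{|a-b|}.$$
Then
$$\mathsf E\ge\rho^2\,\#\{\text{defects}\},\qquad \mathsf E-\mathsf C\ge2\rho^2\,\#\{\text{negative defects}\}.\tag{3}$$
To see this, cut the integers between each two neighbors independently with probability $\rho$, and let $z_I$ be the sum of $g_a$ over a resulting block $I$. We have $\mathsf E=\mathbb E\sum_Iz_I^2$ and $\mathsf E-\mathsf C=\mathbb E\sum_Iz_I(z_I-1)$. All terms are nonnegative, and a given defect forms a block by itself with probability $\rho^2$.

**Trace statistics.** Put $\xi_j=\mathbb 1\{\tilde Y_j=\tilde Y_{j+1}\}-\delta/(1+\delta)$, with $\xi_j=0$ for $j\le0$. For $\mathcal J\subseteq[1:4n]$ and an interval of integers $L\subseteq[\rho Q^5/2,\,Q^8]$, let
$$A_1=\sum_{j\in\mathcal J}\xi_j,\qquad A_2=\sum_{j\in\mathcal J}(2\tilde Y_j-1)\xi_j,\qquad B_L=\sum_{j\in\mathcal J}\sum_{l\in L}\xi_{j-l}\,\xi_j .$$
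Write $\beta=\rho/(1+\delta)$ and $\psi_L(d)=\Pr(\mathrm{Bin}(d,\rho)\in L)$. For a defect $a$, put
$$w_a^+=1+2\sum_{b>a}g_ag_b\delta^{b-a},\qquad w_a^-=1+2\sum_{b<a}g_ag_b\delta^{a-b}.$$

**Lemma 1.** *Suppose that $x$ has at most $J$ defects, where $J\ge1$, and that $\mathcal J$ contains every integer within $K\sqrt n$ of $\rho a$ for each defect $a$. Then*
$$\mathbb EA_1=\beta^2\mathsf E+O(e^{-K}),\qquad \mathbb EA_2=\beta\mathsf C+O(e^{-K}),\qquad \mathbb EA_i^2\le2|\mathcal J|+2J^2,$$
$$\mathbb EB_L=\beta^4\sum_{\text{defects }a<b}w_a^+w_b^-\psi_L(b-a)+O(J^2Q^{-2.5}),$$
$$\mathbb EB_L^2\le4|\mathcal J|(|L|+J^2)+2J^2|L|^2 .$$

The proof is in Appendix A.

| Notation | Meaning |
|---|---|
| $Q^2,\ Q^5,\ Q^7$ | Spacing of sites, levels and clusters |
| $T,\ x^T,\ V(T)$ | Configuration, marked sequence and profile |
| $\mathsf C,\ \mathsf E$ | Linear and quadratic sums over defects |
| $A_1,\ A_2,\ B_L$ | Statistics of one trace |
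| $\lesssim$ | Inequality up to a fixed power of $K$ |

## III. Traces of marked sequences

### A. Estimating the profile

**Lemma 2.** *Let the marked word be $11$. The following can be computed from traces of $x^T$ in polynomial time, with error probability at most $1/K$.*

*(a) The profile $V(T)$, if $t\ge n^{0.65}$.*

*(b) The number of marks in every stack, if $t\ge n^{0.7}$, the site $a(K,0,0)$ is in $T$, and all other sites of $T$ lie in clusters $i\le K/3$.*

*Proof.* Each mark creates two adjacent positive defects. Their weights $w^+$ sum to $2+2\delta+O(e^{-K})$, and so do their weights $w^-$. All defects are within $O(KQ^7)$ of $2.5n$. We may therefore take $\mathcal J$ to be the integers within $2K\sqrt n$ of $2.5\rho n$, so that $|\mathcal J|\lesssim Q^9$.

(a) We have $\mathbb EA_2=2\beta V_0+o(1)$. For $e\ge1$ let $L$ be the integers within $K^2Q^{2.5}$ of $2\rho eQ^5$. Pairs of marks counted by $V_e$ are $2eQ^5+O(KQ^2)$ symbols apart. Every other distance between marks differs from $2eQ^5$ by at least $Q^5$. Hoeffding's inequality and Lemma 1 give
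$$\mathbb EB_L=\beta^4(2+2\delta)^2V_e+o(1).$$
The second moments are $\lesssim Q^{11.5}$. By Chebyshev's inequality, rescaling and rounding an empirical mean errs with probability $\lesssim Q^{-0.2}$. Take a union bound.

(b) For the stack $(i,\ell)$ with $i\le K/3$, let $L$ be the integers within $K^2Q^{3.5}$ of $2\rho((K-i)Q^7-\ell Q^5)$. The only pairs that now contribute consist of $a(K,0,0)$ and a mark in this stack. The second moment is $\lesssim Q^{12.5}$, so each count errs with probability $\lesssim Q^{-0.1}$. ∎

### B. Simulating the traces

The next theorem holds for either choice of the marked word.

**Theorem 4.** *Let $T,T'$ be random configurations such that*

*(i) $\mathbb EV(T)=\mathbb EV(T')$;*

*(ii) $\Pr(S\subseteq T)=\Pr(S\subseteq T')$ whenever $S$ consists of two or more sites of one stack.*

*Put $P=\mathbb EP_{x^T}$ and $P'=\mathbb EP_{x^{T'}}$. Then $d_H^2(P,P')\lesssim Q^{-12.5}$. In particular, $d_{TV}(P^{\otimes t},P'^{\otimes t})\le1/K$ for $t\le n^{0.69}$.*

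We will apply this with $T$ deterministic, so that $P^{\otimes t}$ is the law of $t$ traces of one input. The proof has three steps.

**Step 1: The effect of one mark.** Multiply signed measures on words by concatenation: $(\nu\nu')(y)=\sum_{y=uv}\nu(u)\nu'(v)$. Let $\mu=P_{10}$, and write the trace law of the marked word as $\mu+\Delta$. Then $\Delta$ has total mass zero and is supported on words of length at most two.

For $y$ of length $m$, let $\mathbf c(y)$ be $m$ minus the number of factors $10$ in $y$. An embedding of $y$ in $(10)^d$ assigns weakly increasing cells to its symbols, with equality allowed only across a factor $10$. The number of embeddings is therefore $\binom{d-\mathbf c(y)+m}{m}$, as in [9, Lemma 1]. It follows that
$$G_z(y):=\sum_{d\ge0}z^d\mu^d(y)=\Big(\frac\rho\delta\Big)^m\frac{(\delta^2z)^{\mathbf c(y)}}{(1-\delta^2z)^{m+1}},\qquad |z|<\delta^{-2}.\tag{4}$$

Let $\pi$ be the law of the binary Markov chain that starts from $y_0=0$ and repeats its previous symbol with probability $\delta/(1+\delta)$. Counting repeats gives
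$$\pi(y)=\frac{\delta^{2\mathbf c(y)-m-y_m}}{(1+\delta)^m},\qquad G_1(y)=\frac{\delta^{y_m}}{1-\delta^2}\,\pi(y).\tag{5}$$
For $|r-1|\le K^2N^{-1/2}$, define
$$\|\nu\|_r=\sup_m\Big(\sum_{|y|=m}\pi(y)\,\big|\nu(y)/G_r(y)\big|^4\Big)^{1/4}.$$
Let $[\nu]_D$ be the restriction of $\nu$ to words whose length is within $K\sqrt D$ of $2\rho D$.

**Lemma 3.** *Let $d,D$ be integers with $Q^2/2\le D\le N$ and $|d-D|\le\min(\sqrt D,3KQ^7)$. For every $r$ as above and every finitely supported $\nu$,*
$$\|r^D[\mu^d]_D\|_r\lesssim D^{-1/2},\qquad \|r^D\,\nu\,[\Delta\mu^d]_D\|_r\lesssim D^{-1/4}\|\nu\|_r .$$
*If $\mu^d$ is replaced by $\mu^d-\mu^D$, both bounds hold with an additional factor $|d-D|/\sqrt D$.*

The freedom in $r$ lets us turn these bounds into bounds relative to $\mu^N$, including in the tails of that distribution.

**Lemma 4.** *There is a set $\mathcal Y$, on which $\mu^N>0$, such that $P_{x^T}(\mathcal Y^c)=O(e^{-K})$ for every configuration $T$, and for every finitely supported $\nu$,*
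$$\|\nu\|_*:=\Big(\sum_{y\in\mathcal Y}\mu^N(y)\,\big|\nu(y)/\mu^N(y)\big|^4\Big)^{1/4}\lesssim N^{1/2}\sup_r\|r^N\nu\|_r .$$

These two lemmas are proved in Appendices B and C.

**Step 2: An expansion over sets of marks.** Put $\alpha_S=\Pr(S\subseteq T)$. Expanding every factor $\mu+\Delta$ gives $P=\sum_S\alpha_S\Phi_S$. Here $\Phi_\varnothing=\mu^N$, and for $S=\{a_1<\dots<a_s\}$,
$$\Phi_S=\mu^{d_0}(\Delta\mu^{d_1})\cdots(\Delta\mu^{d_s}),$$
where $d_0=a_1-1$, $d_s=N-a_s$, and $d_l=a_{l+1}-a_l-1$ for $0<l<s$. Note that $\sum_{|S|=s}\alpha_S\le K^s$.

Call $S$ an *$e$-pair* if it consists of two sites of one cluster whose levels differ by $e\ge1$. Set $D_0=D_s=N/2$. For an $e$-pair set $D_1=eQ^5$. For all other sets put $D_l=d_l$ for $0<l<s$. Each $(d_l,D_l)$ satisfies the hypotheses of Lemma 3.

Define $\bar\Phi_S$ by applying $[\cdot]_{D_l}$ to the factor containing $\mu^{d_l}$, for every $l$. Put $\bar\Phi_\varnothing=\mu^N$ and $\bar P=\sum_S\alpha_S\bar\Phi_S$, and define $\bar P'$ likewise. Each factor has $\ell^1$ norm at most $2$, and by Hoeffding's inequality truncation changes it by $O(e^{-cK^2})$. Since $\sum_S\alpha_S2^{|S|}\le3^K$,
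$$\|P-\bar P\|_{\ell^1}+\|P'-\bar P'\|_{\ell^1}=O(e^{-K}).\tag{6}$$

We have $|\sum_lD_l-N|\le3KQ^7$, so $r^N=(1+o(1))\prod_lr^{D_l}$. Apply Lemma 3 from left to right, and then Lemma 4. With an absolute constant $C'$, this gives
$$\|\bar\Phi_S\|_*\lesssim Q^{-4.5}\prod_{l=1}^{s-1}\big(K^{C'}D_l^{-1/4}\big),\qquad S\ne\varnothing.\tag{7}$$
Every $D_l$ is at least $Q^2/2$. Sums over $s$ therefore converge geometrically, even with the weights $K^s$. In particular,
$$\|\bar P-\mu^N\|_*\lesssim Q^{-4.5}.\tag{8}$$

We now bound $\bar P-\bar P'$ by sorting the nonempty sets $S$ into five classes.

1. *Singletons.* Let $\Psi_0=[\mu^{N/2}]_{N/2}[\Delta\mu^{N/2}]_{N/2}$. Replacing the factors one at a time and using the last assertion of Lemma 3 gives $\|\bar\Phi_S-\Psi_0\|_*\lesssim Q^{-4.5}Q^{-2}$. The multiples of $\Psi_0$ cancel, because $\mathbb EV_0$ is the same for $T$ and $T'$.
2. *$e$-pairs.* Let $\Psi_e=[\mu^{N/2}]_{N/2}[\Delta\mu^{eQ^5}]_{eQ^5}[\Delta\mu^{N/2}]_{N/2}$. Here $|d_l-D_l|/\sqrt{D_l}\lesssim Q^{-0.5}$ for each $l$, so $\|\bar\Phi_S-\Psi_e\|_*\lesssim Q^{-4.5}Q^{-1.25}Q^{-0.5}$. The multiples of $\Psi_e$ cancel by (i).
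3. *Sets of two or more sites in one stack.* These cancel by (ii).
4. *Sets of three or more sites in one cluster, not all in one stack.* One inner gap is at least $Q^5/2$ and another is at least $Q^2/2$. By (7), the total contribution is $\lesssim Q^{-4.5}Q^{-1.25}Q^{-0.5}$.
5. *Sets that meet at least two clusters.* One inner gap is at least $Q^7/2$, so the total contribution is $\lesssim Q^{-4.5}Q^{-1.75}$.

Altogether,
$$\|\bar P-\bar P'\|_*\lesssim Q^{-6.25}.\tag{9}$$

**Step 3: The Hellinger distance.** On $\mathcal Y$, let $\lambda$ and $\lambda'$ be the positive parts of $\bar P/\mu^N$ and $\bar P'/\mu^N$. By (6), Lemma 4 and the inequality $(\sqrt a-\sqrt b)^2\le|a-b|$,
$$d_H(P,P')\le\Big(\sum_{\mathcal Y}\mu^N\,(\sqrt\lambda-\sqrt{\lambda'})^2\Big)^{1/2}+O(e^{-K/2}).$$
We have $(\sqrt\lambda-\sqrt{\lambda'})^2\le2(\lambda-\lambda')^2$ where $\lambda\ge1/2$, and $(\sqrt\lambda-\sqrt{\lambda'})^2\le|\lambda-\lambda'|$ everywhere. By (8) and Markov's inequality, the part of $\mathcal Y$ where $\lambda<1/2$ has $\mu^N$-mass $\lesssim Q^{-18}$. Hence (9) and Cauchy–Schwarz give
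$$d_H^2(P,P')\lesssim Q^{-12.5}+Q^{-6.25}Q^{-9}\lesssim Q^{-12.5}.$$
For $t\le n^{0.69}$, inequality (1) bounds the total variation distance by a quantity $\lesssim Q^{-0.04}$, which is at most $1/K$. This proves Theorem 4. ∎

## IV. Symbolwise MAP with independent priors

In this section the marked word is $11$. Whether a cell is marked is then a single input symbol, so marking sites independently defines a prior with independent symbols.

### A. Evaluating a quadratic map with the channel

Fix a prime $q$. Let $\mathbf h:\{0,1\}^k\to\mathbb F_q^m$ be given by polynomials of degree at most two, and let $\varepsilon>0$. Put $u_0=1$, $M=\binom{k+1}2$, and
$$\Pi(u)=(u_au_{a'})_{0\le a<a'\le k}\in\{0,1\}^M.$$
Then $\mathbf h(u)=\mathbf h(0)+\Lambda\Pi(u)$ for a matrix $\Lambda$ over $\mathbb F_q$.

Consider the lattice $\{v\in\mathbb Z^M:\Lambda v\equiv0\pmod q\}$. After a permutation of coordinates, Gaussian elimination gives a basis formed by the columns of
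$$\Gamma=\begin{pmatrix}I&0\\ \Gamma_0&qI\end{pmatrix},$$
where $\Gamma_0$ has entries in $[0:q-1]$. The entries of $\Gamma^{-1}$ have absolute value at most $1$.

Let $b$ be the least positive integer with $2^b\ge qM^2/\varepsilon$. Take independent uniform bits $R_{ij}$ for $i\in[1:M]$ and $j\in[0:b-1]$, and put
$$R_i=\sum_j2^jR_{ij},\qquad Z=\Pi(u)+\Gamma R.$$

The levels $\ell_a=2(k+1)a^2+a$ have distinct differences $e(a,a')=\ell_{a'}-\ell_a$, because a difference determines both $a'-a$ and $a'^2-a^2$. Put $k'=k+Mb$, and let $k''\ge0$ be a parameter. The configuration $T$ consists of the following clusters, numbered consecutively from $0$.

- The *main cluster* has one site at each level $\ell_a$, marked if and only if $u_a=1$.
- The *mask cluster* $(i,j)$ has one site at level $0$, marked if and only if $R_{ij}=1$. For every $a<a'$ it also has $2^j\Gamma_{(a,a'),i}$ permanently marked sites at level $e(a,a')$.
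- Each of $k'$ *spare clusters* has one permanently marked site.
- Each of $k''$ *noise clusters* has one site, marked independently with probability $1/2$.

We also mark $a(K,0,0)$. We choose a sufficiently large $K=\mathrm{poly}(k,k'',1/\varepsilon)$ that exceeds $1/\varepsilon$, every level, and ten times the number of sites used. The input is $X=x^T$.

Pairs of permanent marks contribute known constants to the profile. After these are subtracted,
$$V_{e(a,a')}=Z_{(a,a')},\qquad V_e=0\ \text{ for all other }e\ge1.\tag{10}$$

**Lemma 5.** *For every $u$ the following hold, with polynomial-time algorithms that do not depend on $u$.*

*(a) From $t\ge n^{0.65}$ traces one can compute $Z$, and hence $\mathbf h(u)$, with error probability at most $\varepsilon$.*

*(b) From $\mathbf h(u)$ one can sample a law within total variation distance $\varepsilon$ of that of $Z$.*

*(c) Let $t\le n^{0.69}$. Except for a set of values of $R$ of probability at most $\varepsilon$, one can use $(Z,V_0)$ to sample a law within $\varepsilon$ of $P_X^{\otimes t}$.*

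*Proof.* Part (a) follows from Lemma 2(a), equation (10), and $\Lambda Z\equiv\Lambda\Pi(u)\pmod q$.

(b) Find $v\in[0:q-1]^M$ with $\Lambda v\equiv\mathbf h(u)-\mathbf h(0)$. Output $v+\Gamma R'$ for a fresh copy $R'$ of $R$. The vector $\Gamma^{-1}(\Pi(u)-v)$ is integral, with entries at most $qM$ in absolute value. Translating $R$ by it changes the law of $R$ by at most $qM^2/2^b\le\varepsilon$.

(c) Compute $R^*=\Gamma^{-1}Z$. Since $\|R^*-R\|_\infty\le M$, we have $R^*\in[0,2^b-1]^M$ except with probability $2M^2/2^b\le\varepsilon$.

Define a random configuration $T'$ as follows. Keep $a(K,0,0)$ and the permanent marks of the main and mask clusters. Set $u_1=\dots=u_k=0$, and draw the bits $R_{ij}$ independently from $\mathrm{Ber}(R_i^*/(2^b-1))$. By (10), $\mathbb EV_e(T')=V_e(T)$ for every $e\ge1$.

The expected number of marks placed so far falls short of $V_0$ by a known amount in $[0,2k'+k'']$. Make up this amount with $2k'+k''$ one-site clusters, marked independently with a common probability. Condition (i) of Theorem 4 now holds. So does (ii), because a stack with two or more marks contains only permanent marks.

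For each trace, draw a fresh $T'$ and pass $x^{T'}$ through the channel. Theorem 4 gives the claim. ∎

*Remark.* The symbols of $x^{T'}$ are independent, with some vector of means $p'$. The simulated trace law is therefore $\mathbf F(p',y)\delta^{n-|y|}\rho^{|y|}$, where $\mathbf F(p',y)=\mathbb E\binom{x^{T'}}{y}$ is the relaxed binomial coefficient of [1]. The multi-trace gradient heuristic of [1] seeks to maximize $\prod_j\mathbf F(\cdot,Y^j)$. For $t\le n^{0.69}$, Lemma 5(c) shows that the ratio of this objective at $p'$ and at $X$ tends to $1$ in probability as $\varepsilon\to0$. This holds although $p'$ sets all of $u$ to zero.

### B. A gap for exact recovery

*Proof of Theorem 1.* Use the construction with $q=2$, $u=(H,s)$, $\mathbf h(u)=(H,Hs)$, $\varepsilon=1/\kappa$ and $k''=0$. Give the entries of $H$ prior $1/2$ and those of $s$ prior $1/16$.

(a) By Lemma 5(a), the traces give $Z$ and $(H,Hs)$ with probability $1-o(1)$. The weight of $s$ is at most $\kappa/10$ with probability $1-o(1)$. There are at most $2^{0.47\kappa}$ vectors of such weight, and each one other than $s$ has syndrome $Hs$ with probability $2^{-\kappa/2}$. Hence exhaustive search finds $s$ with probability $1-o(1)$. Then $R=\Gamma^{-1}(Z-\Pi(u))$, and so $X$ is known.

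Thus some estimator $\hat X$ is correct with probability $1-o(1)$. The posterior probability of $\hat X$ has mean $1-o(1)$, so it exceeds $1/2$ with probability $1-o(1)$. In that event the symbolwise MAP estimate equals $\hat X$.

(b) An algorithm may ignore traces, so take $t=\lfloor n^{0.69}\rfloor$. Suppose that an algorithm recovers $X$ with probability at least $\alpha>0$ for infinitely many $\kappa$.

Given $Z$, try every value of $V_0$ in $[0:K]$. For each value, simulate traces by Lemma 5(c) when the simulation is defined, run the algorithm, and read a candidate for $s$ from its output. The run with the true $V_0$ shows that the resulting list contains $s$ with probability at least $\alpha-2\varepsilon$.

This procedure uses only $Z$. By Lemma 5(b), we can run it from $(H,Hs)$ at a further loss of $\varepsilon$. Finally, output a candidate of weight at most $\kappa/10$ with the given syndrome. By the uniqueness shown in (a), this recovers $s$ with probability $\alpha-o(1)$, contradicting Assumption 1.

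(c) Each random site is the only site used in its stack. Apply Lemma 2(b). ∎

**Corollary 1.** *Assume the subexponential version of Assumption 1.*

*(a) For some $c'>0$, on the priors of Theorem 1 with $t=\lceil n^{0.65}\rceil$, every algorithm running in time $\mathrm{poly}(n)\exp(t^{c'})$ outputs the symbolwise MAP estimate with probability $o(1)$.*

*(b) There are priors on $n'$ independent symbols, and $t=(\log n')^{O(1)}$, for which symbolwise MAP recovers the input with probability $1-o(1)$ and every polynomial-time algorithm recovers it with probability $o(1)$.*

*Proof.* Both $n$ and $t$ are polynomial in $\kappa$. For small $c'$ the reduction above therefore runs in time $2^{\kappa^c}$. Together with Theorem 1(a), this proves (a).

For (b), keep the same $t$ and append known cells $10$ until the length is $n'\approx2^{\kappa^{c/2}}$. The estimator of Lemma 2 pads its traces with such cells in any case, so it still succeeds. The simulator appends a trace of the known suffix, and the reduction takes time $\mathrm{poly}(n')\le2^{\kappa^c}$. ∎

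### C. Arbitrary formulas

We use the following theorem of Applebaum, Ishai and Kushilevitz [16]. Given formulas for $f$, one can construct in polynomial time a map $\hat f(u,r)$, each output bit of which depends on at most four input bits, with two properties:

- $f(u)$ is computable from $\hat f(u,r)$ in polynomial time;
- for uniform $r$, the law of $\hat f(u,r)$ can be sampled from $f(u)$ in polynomial time.

We lower the degree to two by a short direct argument. See [17] for related encodings with a small statistical error.

*Proof of Theorem 2.* Consider an output bit $\phi(v)$ of $\hat f$, where $v\in\{0,1\}^4$, and let $\mathcal S=\phi^{-1}(1)$. For $a\in\{0,1\}^4$, let $\langle a\rangle\in[16:31]$ be $16$ plus the binary value of $a$. With fresh uniform bits $\tau_a$ and $\lambda_j$, form the quadratic polynomial
$$\Big(\sum_{j<b'}2^j\lambda_j\Big)\Big(\langle v\rangle-\sum_{a\in\mathcal S}\tau_a\langle a\rangle\Big)\pmod{379}.\tag{11}$$
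The second factor lies in $[-360,31]$, and any two terms $\langle a\rangle$ sum to more than $31$. That factor therefore vanishes modulo the prime $379$ exactly when $v\in\mathcal S$ and $\tau$ is the indicator of $v$. This has probability $2^{-|\mathcal S|}\phi(v)$.

The first factor is within $379/2^{b'}$ of uniform modulo $379$. Up to this error, (11) is forced to be zero with probability $2^{-|\mathcal S|}\phi(v)$, and is uniform otherwise. This law depends only on $\phi(v)$. In the two cases, the probabilities of zero differ by at least $2^{-17}$.

Let $m'$ be the output length of $\hat f$. For each output bit take $O(\log(m'/\varepsilon))$ independent copies of (11), with $b'=O(\log(m'/\varepsilon))$. Together they form a quadratic map $\mathbf h$ of $u$ and auxiliary uniform bits. For every $u$, we can decode $f(u)$ from the value of $\mathbf h$, and simulate that value from $f(u)$, each with error at most $\varepsilon/4$.

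Apply Section IV-A to $\mathbf h$, with all its variables uniform, error parameter $\varepsilon/8$, and $k''=\lceil(8k'/\varepsilon)^2\rceil$. Lemma 5(a) gives $\mathrm{Dec}$.

For $\mathrm{Sim}$, condition on everything except the noise clusters. Then $V_0$ is a known constant, plus $\mathrm{Bin}(k'',1/2)$, plus an integer in $[0:k']$. Omitting this integer changes the law by at most $k'/\sqrt{k''}\le\varepsilon/8$. We may therefore simulate the value of $\mathbf h$, then $Z$ by Lemma 5(b), then $V_0$ independently, and finally the traces by Lemma 5(c). The total error is at most $\varepsilon/4+4\varepsilon/8<\varepsilon$. ∎

**Corollary 2.** *Suppose that some injective one-way function has polynomial-time constructible formulas. Then there are efficiently computable priors in $\{0,\frac12,1\}^n$, each with a designated coordinate $i$, such that for $n^{0.65}\le t\le n^{0.69}$:*

- *symbolwise MAP finds $X_i$ with probability $1-o(1)$;*
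- *every polynomial-time algorithm finds $X_i$ with probability at most $1/2+o(1)$.*

*Proof.* Let $f_0$ be the one-way function on $\kappa$ bits. Apply Theorem 2 with $\varepsilon=1/\kappa$ to
$$f(s,r,z)=\big(f_0(s),\ r,\ z\oplus(s\cdot r)\big),$$
where $z$ is one bit and the inner product is modulo $2$. Let $i$ be the coordinate of $z$. The map $f$ is injective, which gives the first assertion. A predictor for $X_i$, composed with $\mathrm{Sim}$, would yield a predictor for $s\cdot r$ from $(f_0(s),r)$. By the Goldreich–Levin theorem [18], no efficient predictor of that bit has non-negligible advantage. ∎

## V. Sequencewise ML from random traces

We now prove Theorem 3, using the marked word $1$. The additional difficulty is that the algorithm may return any sequence in $\{0,1\}^n$. We must show that every sufficiently likely sequence certifies a solution of an NP-complete problem.

**Step 1: Traces from a fractional solution.** It is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles [19]. We may assume that the graph has $3k$ edges. We encode it by numbers, in the spirit of [20].

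Number the vertices of each part by positive integers smaller than some $W$. Give vertex $i$ of the first, second or third part the value $iW^2$, $10W^3+iW$ or $110W^3+i$, respectively. Label each edge by the absolute difference of the values of its ends. Let $\mathcal E$ be the set of labels.

The labels are distinct, and the three types lie within $W^3$ of $10W^3$, $100W^3$ and $110W^3$. Call the last type *long*. In a relation $e+e'=e''$ among labels, these ranges force one label of each type, with $e''$ long. Comparing coefficients of powers of $W$ then shows that the relation holds exactly when the three edges form a triangle. In particular, a long label is never a summand.

Choose a sufficiently large $K\ge\max(3k,111W^3)$ of polynomial size, and put $n=2N-3k$. Represent a triangle with labels $e<e'<e+e'$ by a cluster with one mark at each of the levels $0$, $e$ and $e+e'$, always with $j=0$. A partition into triangles gives a configuration $T$ with
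$$V_0=3k,\qquad V_e=\mathbb 1\{e\in\mathcal E\}.$$
Write $x=x^T\in\{0,1\}^n$. Each mark creates one positive defect, so $\mathsf C(x)=3k$ and $\mathsf E(x)=3k+O(e^{-K})$.

We can simulate traces of $x$ without knowing the partition. By linear programming, find nonnegative weights on the triangles that sum to $1$ over each edge. Reject the graph if there are none. The weights total $k$. Form $T'$ from $k$ clusters, each representing an independent triangle drawn with probability proportional to its weight.

Then $\mathbb EV(T')=V(T)$, and no stack has two marks. By Theorem 4, $t$ traces drawn using fresh copies of $T'$ have a joint law within $1/K$ of $P_x^{\otimes t}$.

**Step 2: Sequences that certify a partition.** Call $x'\in\{0,1\}^n$ *good* if both of the following hold:

- it has exactly $3k$ defects;
- its pairs of defects at distance in $[Q^5,6KQ^5]$ are in bijection with $\mathcal E$, the pair labelled $e$ having distance within $Q^3$ of $2eQ^5$.

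Goodness can be checked in polynomial time. We show that it implies the existence of a partition.

Join two defects if their distance is at most $6KQ^5$. Such a distance is in fact below $3KQ^5$, so this is an equivalence relation. Suppose that a class contains two defects $a,a'$ less than $Q^5$ apart. If $\{a,b\}$ were labelled, then $\{a',b\}$ would receive the same label, which is impossible. So the whole class is within $Q^5$ of $a$, and it contains no labelled pair. Thus in each class either all pairs are labelled or none is.

If all pairs in a class are labelled, any three of its defects give a relation $e+e'=e''$. Four defects would make a long label a summand. Every class therefore has at most as many labelled pairs as defects, with equality only for a labelled triple. Both totals are $3k$. Hence all classes are labelled triples, and they partition the edges into triangles.

**Step 3: Other sequences are unlikely.** Assume that the graph has a partition, and let $x$ be as in Step 1.

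**Lemma 6.** *If $x'\in\{0,1\}^n$ is not good and has $J'$ defects, then*
$$\mathrm{Aff}(P_x,P_{x'})^t\le\exp\big(-(J'+1)Q^{0.4}\big).$$

*Proof.* Write $\mathsf C',\mathsf E'$ for the sums belonging to $x'$. In Lemma 1 take $J=J'+K$, and let $\mathcal J$ be the union of the windows required for $x$ and for $x'$. Then $|\mathcal J|\lesssim J\sqrt n$. Recall that $\mathrm{Aff}^t\le\exp(-td_H^2/2)$.

*Case 1: $J'\ge n^{0.55}$.* Let $A$ be the sum of $\mathbb 1\{Y_j=Y_{j+1}\}-\delta/(1+\delta)$ over all adjacent pairs of the unpadded trace. Its mean is $\beta^2\mathsf E+O(1)$, as shown in Appendix A. By (3), the means under $x$ and $x'$ differ by at least $cJ'$.

Changing one deletion decision changes $A$ by at most $3$. By McDiarmid's inequality, thresholding $A$ distinguishes the two laws with both errors at most $e^{-cJ'^2/n}$. Applying Cauchy–Schwarz on each side of the threshold gives $\mathrm{Aff}\le2e^{-cJ'^2/(2n)}$. Therefore $\mathrm{Aff}^t\le\exp(-J'n^{0.2})$ for large $K$.

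*Case 2: $J'<n^{0.55}$, and either $\mathsf C'\ne3k$ or $|\mathsf E'-3k|>K^{-3}$.* For one of $A_1,A_2$, the two means differ by at least $cK^{-3}$. If $J'>2K/\rho^2$, then by (3) the means of $A_1$ differ by at least $cJ'$. In either event we obtain a difference $\gtrsim J$. The second moments are $\lesssim Jn^{0.55}$. By (2), $d_H^2\gtrsim Jn^{-0.55}$, so $td_H^2\gtrsim Jn^{0.1}$.

*Case 3: $\mathsf C'=3k$ and $|\mathsf E'-3k|\le K^{-3}$.* By (3) there are no negative defects, so there are exactly $3k$ positive ones. Moreover
$$2\sum_{\text{defects }a<b}\delta^{b-a}=\mathsf E'-3k\le K^{-3},$$
so all weights $w^\pm$ are $1+O(K^{-3})$. For both $x$ and $x'$, Lemma 1 gives
$$\mathbb EB_L=\beta^4\Sigma_L+o(1),\qquad\text{where }\Sigma_L=\sum_{\text{defects }a<b}\psi_L(b-a).$$

We claim that $|\Sigma_L(x')-\Sigma_L(x)|\ge1/2$ for some $L$ with $|L|\le3K^4Q^{2.5}$. Suppose not.

Let two defects of $x'$ be at distance $d\in[Q^5,6KQ^5]$, and take $L$ to be the integers within $K^2Q^{2.5}$ of $\rho d$. Then $\Sigma_L(x')\ge1-o(1)$, so $\Sigma_L(x)\ge1/3$. By Hoeffding's inequality, $d$ must be within $K^3Q^{2.5}$ of $2eQ^5$ for some $e\in\mathcal E$. Give the pair this label.

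Now fix $e\in\mathcal E$, and take $L$ to be the integers within $K^4Q^{2.5}$ of $2\rho eQ^5$. Up to $o(1)$, $\Sigma_L(x')$ counts the pairs labelled $e$, while $\Sigma_L(x)=1+o(1)$. So exactly one pair has label $e$. This makes $x'$ good, a contradiction.

For the interval supplied by the claim, the two means of $B_L$ differ by at least $\beta^4/3$, and the second moments are $\lesssim Q^{11.5}$. By (2), $td_H^2\gtrsim Q^{0.5}$. Since $J'\le K$, this suffices. ∎

*Proof of Theorem 3.* Apply Markov's inequality to the square root of the likelihood ratio. A fixed $x'$ satisfies the inequality of the theorem with probability at most $e^{n^{0.02}/2}\mathrm{Aff}(P_x,P_{x'})^t$. At most $(n+1)^{J'}$ sequences have $J'$ defects, and $n^{0.02}=O(Q^{0.36})$. By Lemma 6 and a union bound, with probability $1-o(1)$ every sequence that satisfies the inequality is good.

Run the supposed algorithm on the simulated traces of Step 1, and accept if its output is good. If the graph has a partition, we accept with probability at least $1/10-o(1)$. If it has none, Step 2 shows that we never accept. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

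## VI. Conclusions

For a fixed rational deletion probability, traces can contain information that efficient algorithms cannot use. We showed this for symbolwise MAP with suitably chosen independent priors, under cryptographic assumptions, and for unconstrained ML on worst-case inputs, assuming $\mathrm{NP}\ne\mathrm{RP}$. In both cases the traces are independent outputs of the channel. Under these assumptions, a guarantee that an efficient decoder matches the optimal one must restrict the inputs or allow it more traces.

The exponents have not been optimized. Theorem 1 concerns exact recovery, since most symbols of its prior are known in advance. In Theorem 3 the likely sequences certify a solution of the encoded instance, but they need not equal $x$. We leave open whether exact recovery without any prior has a similar gap.

## Appendix

### A. Proof of Lemma 1

Let $S_j$ be the position in $\tilde x$ of the $j$th retained symbol. Put $\sigma_s=2\tilde x_s-1$, so that $g_a=(\sigma_a+\sigma_{a+1})/2$. Given $S_1,\dots,S_j$ with $S_j=s$, the mean of $\xi_j$ is
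$$\varphi(s)=\frac\beta2+\frac\rho2\,\sigma_s\sum_{l\ge1}\delta^{l-1}\sigma_{s+l}=\beta\sigma_s\sum_{b\ge s}g_b\delta^{b-s}.\tag{12}$$
In particular, $\sum_s|\varphi(s)|\le J$. For defects $a$ and $b$, pairing adjacent terms gives
$$\rho\beta g_b\sum_{s\le b}\sigma_s\delta^{b-s}=\beta^2w_b^-+O(\delta^n),\qquad \rho\beta g_a\sum_{s>a}\sigma_s\delta^{s-1-a}=\beta^2w_a^+.\tag{13}$$

*Second moments.* The variables $\xi_j-\varphi(S_j)$ are martingale differences with conditional variance at most $1$. Also $\sum_j|\varphi(S_j)|\le J$. This gives $\mathbb EA_i^2\le2|\mathcal J|+2J^2$.

The same argument shows that $\Xi_j=\sum_{l\in L}\xi_{j-l}$ satisfies $\mathbb E\,\Xi_j^2\le2|L|+2J^2$. Moreover $\Xi_j$ is determined by $S_1,\dots,S_j$, and $|\Xi_j|\le|L|$. Writing
$$B_L=\sum_{j\in\mathcal J}\Xi_j\big(\xi_j-\varphi(S_j)\big)+\sum_{j\in\mathcal J}\Xi_j\varphi(S_j)$$
gives the bound on $\mathbb EB_L^2$.

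*Linear means.* In all three means we may replace $\xi_j$ by $\varphi(S_j)$. We may then drop the restriction $j\in\mathcal J$ at a cost of $O(e^{-K})$. Indeed, positions more than $K^2$ from every defect contribute at most $\mathrm{poly}(n)\delta^{K^2}$. For each remaining position, the index in the trace lies outside $\mathcal J$ with probability $O(e^{-cK^2})$.

Up to this error, $\mathbb EA_1=\rho\sum_s\varphi(s)$ and $\mathbb EA_2=\rho\sum_s\sigma_s\varphi(s)$. The stated formulas follow from (12), (13) and $\sum_bw_b^-=\mathsf E$.

The statistic $A$ in Lemma 6 differs by at most $1$ from the sum of $\xi_j$ over those $j$ with $S_j\in[2n+1:3n]$. By (12), the sum of $|\varphi(s)|$ outside that interval is $O(1)$. Hence $\mathbb EA=\beta^2\mathsf E+O(1)$.

*The mean of $B_L$.* Condition on $s'$ being retained, and let $j$ be its index in the trace. The pair of symbols in $\xi_{j-l}$ ends at position $s<s'$ exactly when $s$ is retained and $l-2$ positions strictly between $s$ and $s'$ are retained. This event does not involve positions before $s$. On it, the mean of $\xi_{j-l}$ is the mirror image of (12),
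$$\varphi^*(s)=\beta\sigma_s\sum_{a<s}g_a\delta^{s-1-a},$$
up to a boundary error $O(\delta^s)$. That error is negligible: if $s\le n$, then either $\varphi(s')$ or the probability of the event is $O(e^{-cn})$. Therefore
$$\mathbb EB_L=\rho^2\sum_{s<s'}\varphi^*(s)\varphi(s')\Pr\big(\mathrm{Bin}(s'-s-1,\rho)+2\in L\big)+O(e^{-K}).$$

Expand $\varphi^*$ and $\varphi$ over defects $a<s$ and $b\ge s'$. For $l\ge\rho Q^5/3$ we have $\Pr(\mathrm{Bin}(d,\rho)=l)=O(Q^{-2.5})$, uniformly in $d$. The probability in the display therefore differs from $\psi_L(b-a)$ by
$$O\big((s-a+b-s')\,Q^{-2.5}\big),$$
where both quantities are taken to be zero for nonpositive distances. Summing against the geometric weights gives a total error $O(J^2Q^{-2.5})$. The remaining sums over $s$ and $s'$ factor, and (13) evaluates them. ∎

### B. Proof of Lemma 3

Put $z=re^{i\theta}$ and $\gamma=(1-\delta^2r)/(1-\delta^2z)$. Then $|\gamma|\le e^{-c\theta^2}$ for $|\theta|\le\pi$. By (4),
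$$G_z(v)=G_r(v)\,e^{i\theta\mathbf c(v)}\gamma^{|v|+1},\qquad r^D\mu^d=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-i\theta D}z^{D-d}\,G_z\,d\theta.\tag{14}$$
For $\mu^d-\mu^D$, the multiplier $z^{D-d}$ becomes $z^{D-d}-1$. The hypotheses give
$$|z^{D-d}|=O(1),\qquad |z^{D-d}-1|=O(|d-D|\,|z-1|),\qquad |z-1|\lesssim|\theta|+D^{-1/2}.$$
Words that survive the truncation have length at least $\rho D$. Also
$$\int_{-\pi}^{\pi}e^{-cD\theta^2}|z-1|^l\,d\theta\lesssim D^{-(l+1)/2},\qquad l=0,1,2.\tag{15}$$
This proves the two assertions that do not involve $\Delta$.

For $|v|\ge3$ we have $(\Delta G_z)(v)=G_z(v)\eta_z(v)$, where
$$\eta_z(v)=\sum_{l=0}^2\Delta(v_{[1:l]})\,\frac{G_z(v_{[l+1:3]})}{G_z(v_{[1:3]})}.$$
Indeed, by (4), the effect on $G_z(v)$ of removing at most two initial symbols depends only on the first three. The function $\eta_z(v)$ is bounded and Lipschitz in $z$ near the unit circle.

For a split $y=uv$, let $\chi=1$ if $u$ ends in $1$ and $v$ begins with $0$, and let $\chi=0$ otherwise. Then $\mathbf c(y)=\mathbf c(u)+\mathbf c(v)-\chi$, so
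$$\frac{G_r(u)G_r(v)}{G_r(y)}=\frac{(\delta^2r)^\chi}{1-\delta^2r}.$$

Fix $m$, and draw $y$ of length $m$ from the Markov chain. For the split with $|u|=j$, put
$$F_j=\frac{\nu(u)}{G_r(u)}\,e^{-i\theta\mathbf c(u)},\qquad \zeta_j(z)=(\delta^2z)^\chi\,\eta_z(v).$$
The identities above give
$$\frac{(\nu\,[\Delta G_z]_D)(y)}{G_r(y)}=\frac{e^{i\theta\mathbf c(y)}}{1-\delta^2r}\sum_jF_j\,\gamma^{m-j+1}\zeta_j(z).\tag{16}$$
The sum has $O(K\sqrt D)$ terms, each with $m-j\ge\rho D$. The variable $F_j$ depends only on $y_{[1:j]}$ and has $L^4$ norm at most $\|\nu\|_r$. The variable $\zeta_j$ is bounded and depends only on $y_j,\dots,y_{j+3}$.

By (5), $\pi(uv)/\pi(u)=\delta^{y_j-2\chi}\pi(v)$ for nonempty $v$. Also, the ratios of $G_1$ in $\eta_1$ equal the corresponding ratios of $\pi$, since the words involved have the same last symbol. Hence
$$\mathbb E\big[\zeta_j(1)\mid y_{[1:j]}\big]=\delta^{y_j}\sum_{l=0}^2\ \sum_{v\in\{0,1\}^3}\Delta(v_{[1:l]})\,\pi(v_{[l+1:3]})=0,$$
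because $\Delta$ has total mass zero. The conditional mean of $\zeta_j(z)$ is therefore $O(|z-1|)$.

Subtract these conditional means in (16), and split the sum according to $j\bmod3$. Each part is a sum of martingale differences. Burkholder's and Minkowski's inequalities give $\|\sum_jM_j\|_{L^4}\le C(\sum_j\|M_j\|_{L^4}^2)^{1/2}$ for such a sum. The $L^4$ norm of (16) is thus
$$\lesssim e^{-cD\theta^2}\big(D^{1/4}+D^{1/2}|z-1|\big)\|\nu\|_r .$$
Integrate as in (14), using Minkowski's inequality and (15). With the multiplier $z^{D-d}$ we obtain $D^{-1/4}\|\nu\|_r$. With $z^{D-d}-1$ we obtain $|d-D|\,D^{-3/4}\|\nu\|_r$. Both bounds are uniform in $m$. ∎

### C. Proof of Lemma 4

Let $W_{m,r}$ be a sum of $m+1$ independent geometric variables, each equal to $l\ge0$ with probability $(1-\delta^2r)(\delta^2r)^l$. For $|y|=m$, equation (4) says that
$$\frac{r^N\mu^N(y)}{G_r(y)}=\Pr\big(W_{m,r}=N-\mathbf c(y)\big).\tag{17}$$
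Let $\mathcal Y$ consist of the words $y$ whose length $m$ satisfies
$$|m-2\rho N|\le K\sqrt N,\qquad |N-\mathbf c(y)-\mathbb EW_{m,1}|\le K\sqrt N .$$
Define $\mathcal Y_0$ in the same way with $K/2$ in place of $K$.

Under $\mu^N$, the first condition of $\mathcal Y_0$ fails with probability $O(e^{-cK^2})$. If it holds and the second fails, then (5), (17) and Bernstein's inequality give $\mu^N(y)\le C\pi(y)e^{-cK^2}$. Since $\pi$ sums to $1$ over the words of each length, $\mu^N(\mathcal Y_0^c)=O(e^{-K})$.

A trace of $x^T$ can be coupled to a trace of $(10)^N$ so that they differ by $O(K)$ insertions and deletions. These change $m$ and $\mathbf c$ by $O(K)$. Hence $P_{x^T}(\mathcal Y^c)=O(e^{-K})$.

Now let $y\in\mathcal Y$. By (5), (17) and the local limit theorem,
$$\mu^N(y)\le CN^{-1/2}\pi(y).$$
The mean $\mathbb EW_{m,r}=(m+1)\delta^2r/(1-\delta^2r)$ has derivative of order $N$ in $r$. Therefore some point of the grid $\{1+lN^{-1/2}:l\in[-K^2:K^2]\}$ puts this mean within $O(\sqrt N)$ of $N-\mathbf c(y)$. The local limit theorem is uniform for $\delta^2r$ in a compact subset of $(0,1)$. At that grid point, (17) thus gives
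$$r^N\mu^N(y)\ge cN^{-1/2}G_r(y)>0.$$
Combining the last two displays,
$$\mu^N(y)\left|\frac{\nu(y)}{\mu^N(y)}\right|^4\le CN^{3/2}\,\pi(y)\sum_{r\text{ in the grid}}\left|\frac{r^N\nu(y)}{G_r(y)}\right|^4 .$$
There are $O(K^2)$ grid points, and $O(K\sqrt N)$ lengths occur in $\mathcal Y$. Summing over $y$ gives $\|\nu\|_*^4\lesssim N^2\sup_r\|r^N\nu\|_r^4$. ∎
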